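# A Square-Logarithmic Law for the Number of Output Delays in Model Free Output Feedback LQR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reconstruction of the state, and hence of the LQR cost, from $D$ delayed outputs. This step underlies the variance-reducing baseline of Takakura and Sato. The delays are fixed in advance and must serve every observable closed loop of order $n$ whose poles have modulus at most $\beta$ and real part at most $-\eta$. Let $\rho=\beta/\eta$. For single-output loops with $n\ge5$, we prove that a condition number at most $\kappa\ge2$ requires $\Omega\big(n(1+\log_+(\rho/n)/\log\kappa)^2\big)$ delays, whichever fixed norm measures the sample errors. For each fixed $n\ge 5$, we attain this order in both $\rho$ and $\kappa$. For $\kappa=2$ and $\rho\ge n^2$, we attain it up to a factor $O(\log^2 n)$. Without noise, almost every set of $2n-1$ delays suffices with no bound on the poles, and almost no set of $2n-2$ delays does.

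## I. Introduction

When the state is not measured, model free methods for the Linear Quadratic Regulator (LQR) often replace it by a vector of delayed outputs [1], [2]. Takakura and Sato [1] use such a vector to compute the baseline of their policy gradient method. If the delays span a window of length $T$ and $\beta$ bounds the moduli of the closed-loop poles, their Theorem 5 asks for
$$D>2(n-1)+T\beta/\pi \tag{1}$$
delays. This condition goes back to [3], and its first term was lowered to $n-1$ in [4]. Arbitrary sets of $n$ delays suffice exactly when the poles are real [5]. For a window as long as the slowest time constant $1/\eta$, the count (1) is linear in $\rho=\beta/\eta$.

However, (1) concerns only the rank of the reconstruction problem, and it is not clear how many delays are needed when the samples contain errors. Stable embeddings with nonuniform delays were studied in [6], and sample counts for minimax reconstruction of a given system in [7]. One sampling set for many function spaces is the subject of universal discretization [8]. For undamped sums of $n$ exponentials on an interval, Chen and Price [9] preserved the energy of all signals with $\tilde O(n^4+n^2\log(\beta T))$ samples. For weighted sampling of operator orbits, Wu [10] obtained lower bounds by showing that every long interval of logarithmic time must contain samples.

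In this study, we ask how far (1) can be improved when the delays are chosen without knowing the poles. Our lower bound also counts samples in intervals of logarithmic time. We show that the number needed in each interval itself grows logarithmically, and that this holds for every norm on the samples. To our knowledge, the resulting square law is new.

*Our contribution:*

- For single-output loops of order $n\ge5$, a condition number at most $\kappa\ge 2$ requires $\Omega\big(n(1+\log_+(\rho/n)/\log\kappa)^2\big)$ delays. This holds even if the reconstruction uses the true plant (Theorem 1).
- For fixed $n\ge5$, the optimal number of delays is $\Theta\big((1+\log\rho/\log\kappa)^2\big)$. Equivalently, for $D\ge D_0(n)$, the best condition number is $\rho^{\Theta(1/\sqrt D)}$ until it reaches $2$. For $\kappa=2$ and $\rho\ge n^2$, the dependence on $n$ is also sharp up to $O(\log^2n)$ (Corollary 1).
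- For exact reconstruction with generic delays and $n\ge2$, the second term of (1) can be deleted and the first cannot be lowered (Theorem 4).

*Paper organization:* Section II defines the problem. Section III collects inequalities for closed-loop outputs. Section IV proves the lower bound, the upper bounds and the exact threshold. Section V concludes.

*Notation:* $\|y\|$ is the $L^2(0,\infty)$ norm of a function, $|a|$ is the Euclidean norm of a vector, and $\log_+x=\max(0,\log x)$. The symbols $c,c_0,c_1,\dots$ denote positive absolute constants. Constants in $O$, $\Omega$ and $\Theta$ are absolute unless $n$ is said to be fixed.

## II. Problem Formulation

Consider $\dot x=Ax+Bu$, $y=Cx$ with $x\in\mathbb R^n$ and the feedback $u=-Ky$. Put $A_K=A-BKC$ and $W=Q+K^\top RK$, where $Q,R\succ0$. The output and the cost from the initial state $x$ are
$$y(t)=Ce^{A_Kt}x,\qquad \tilde f(K;x)=\int_0^\infty y(t)^\top Wy(t)\,dt .$$
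For delays $0\le h_1<\dots<h_D$, define
$$Fx=(y(h_1),\dots,y(h_D)).$$
The baseline in [1] is a difference of two values of $\tilde f$, each written as a quadratic form in delayed outputs. This representation relies on the injectivity of $F$.

**Assumption 1.** The pair $(A,C)$ is observable. For given $0<\eta\le\beta$, the eigenvalues of $A_K$ lie in
$$\Lambda=\{\lambda\in\mathbb C:\operatorname{Re}\lambda\le-\eta,\ |\lambda|\le\beta\}.$$

Bounds of this form are derived in [1] for sublevel sets of the objective function. Under Assumption 1, $\|x\|_K:=\tilde f(K;x)^{1/2}$ is a norm.

**Definition 1.** A *design* consists of delays and a norm $\|\cdot\|_*$ on the space of samples. Its condition number on a closed loop is
$$\Big(\max_{x\ne0}\frac{\|Fx\|_*}{\|x\|_K}\Big)\Big/\Big(\min_{x\ne0}\frac{\|Fx\|_*}{\|x\|_K}\Big),$$
taken to be infinite if $F$ is not injective. Let $D^*(n,\rho,\kappa)$ be the least $D$ for which one design has condition number at most $\kappa$ on all single-output loops of order $n$ that satisfy Assumption 1.

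By rescaling time, $D^*$ depends on $\beta$ and $\eta$ only through $\rho=\beta/\eta$.

The condition number measures the noise that the baseline can tolerate. Suppose that it equals $\kappa$. A sample error of norm at most $\varepsilon\|Fx\|_*$ changes the best-fitting state by at most $2\kappa\varepsilon\|x\|_K$. Conversely, let $x$ attain the maximum and $d$ the minimum, with $\|d\|_K=3\|x\|_K$. Then $F(x+d)$ differs from $Fx$ by a relative error $3/\kappa$, while the two costs differ by a factor of at least $4$. No estimator can distinguish these cases at that noise level, even with knowledge of the plant.

For a real monic polynomial $\chi$, let $V_\chi$ be the space of real solutions of $\chi(d/dt)y=0$. Let $\mathcal E_n$ be the union of the $V_\chi$ over all $\chi$ of degree $n$ with roots in $\Lambda$. Since $-\beta\in\Lambda$, we have $\mathcal E_{n-1}\subset\mathcal E_n$.

For an observable single-output loop with characteristic polynomial $\chi$, the map $x\mapsto y$ is a bijection onto $V_\chi$, and $\|x\|_K=\sqrt W\|y\|$. Every $\chi$ occurs. Thus the condition number is the ratio of the extreme values of $N(y)/\|y\|$ on $V_\chi$, where
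$$N(y):=\|(y(h_1),\dots,y(h_D))\|_* .$$

**Remark 1.** The difficulty is that one design must serve many loops. One plant can already produce all of them. If $B=I$ and $(A,C)$ is an observable single-output pair, then $K$ assigns every $\chi$.

## III. Properties of the Closed-Loop Outputs

This section gives three inequalities for the upper bounds. The lower bound does not use them.

### A. Norm bounds

**Lemma 1.** Every $y\in\mathcal E_n$ satisfies
$$\|y'\|\le2n^{3/2}\beta\|y\|,\qquad \|t\,y\|\le2n^{3/2}\eta^{-1}\|y\|.$$

*Proof.* See Appendix A. ∎

The next lemma is a Nikolskii-type inequality of the kind studied in [11].

**Lemma 2.** If $y\in\mathcal E_n$, $t_0>0$ and $t_{i+1}\ge2t_i$, then $\sum_it_i\,y(t_i)^2\le4n\|y\|^2$.

*Proof.* The kernel $y(r+s)$ on $[0,t]^2$ has rank at most $n$. Write its singular value decomposition as $\sum_l\sigma_lu_l(r)v_l(s)$. Setting $s=t-r$ and integrating in $r$ gives $t|y(t)|\le\sum_l\sigma_l$. Hence
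$$t^2y(t)^2\le n\sum_l\sigma_l^2\le n\int_0^{2t}s\,y(s)^2ds.$$
Divide by $t$, sum over $t=t_i$, and use $\sum_{t_i\ge s/2}s/t_i\le4$. ∎

### B. Extrapolation from an arithmetic progression

A step $b>0$ is called *$\gamma$-good* for real numbers $\omega_1,\dots,\omega_n$ if
$$|(\omega_i-\omega_j)b-2\pi l|>2\gamma\quad\text{for all }i,j\text{ and all integers }l\ne0.$$
Since $l=0$ is excluded, repeated and nearby frequencies are allowed.

**Lemma 3.** Let $y\in V_\chi$, where $\chi$ has degree $n$ and roots in $\Lambda$. Let $0<\gamma\le1$, and let $b$ be $\gamma$-good for the imaginary parts of the roots. Then, for $t\ge(n+1)b$,
$$|y(t)|\le\big(c_0\max\{1/\gamma,\ t/b\}\big)^n\max_{1\le k\le n}|y(kb)| .$$

*Proof.* See Appendix B. ∎

## IV. Number of Delays

### A. Lower bound

The following theorem is our main result.

**Theorem 1.** For $n\ge5$, $\rho\ge1$ and $\kappa\ge2$,
$$D^*(n,\rho,\kappa)\ge c\,n\left(1+\frac{\log_+(\rho/n)}{\log\kappa}\right)^2 .$$

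A packing argument from compressed sensing [12, Ch. 10] gives one logarithm. To obtain the second, we show that this number of delays is needed separately on each time scale. The obstacle is that $\|\cdot\|_*$ is arbitrary. It may amplify differences of early samples and so extrapolate to later times. We control this effect with Turán's lemma.

We use two published facts.

- **Turán's lemma** [13]. There is $c_T\ge1$ with the following property. If $\Pi(\xi)=\sum_{j=1}^Db_je^{ih_j\xi}$ with real $h_j$ and complex $b_j$, and $0<r\le r'$, then
$$\max_{|\xi|\le r'}|\Pi|\le(c_Tr'/r)^{D-1}\max_{|\xi|\le r}|\Pi|.$$
- **Packing** [12, Lemma 10.12]. For integers $1\le k<G$, there are at least $(G/4k)^{k/2}$ subsets of $\{1,\dots,G\}$ of size $k$ whose pairwise intersections have size less than $k/2$.

Fix a design with condition number at most $\kappa$ on all loops in Definition 1. Injectivity gives $D\ge n$. Scale the norm so that $N(e^{-\beta t})=\kappa\|e^{-\beta t}\|$. If $y\in V_\chi$ with $\deg\chi=n-1$, then $y$ and $e^{-\beta t}$ both belong to $V_{(s+\beta)\chi}$. Therefore
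$$\|y\|\le N(y)\le\kappa^2\|y\|\qquad(y\in\mathcal E_{n-1}). \tag{2}$$

Put $k=\lfloor(n-1)/4\rfloor\ge n/8$ and $\delta=4c_T/\beta$. Fix a time scale $L\ge D\delta$, and let $G=\lfloor\beta L/(8\pi)\rfloor$. For $a\in\mathbb R^G$, define
$$g_a(t)=\sum_{\nu=1}^Ga_\nu e^{2\pi i\nu t/L},\qquad q_a=\operatorname{Re}g_a .$$
The means of $|g_a|^2$ and $q_a^2$ over a period are $|a|^2$ and $|a|^2/2$. If $0<\alpha\le1/L$, then $e^{-2\alpha t}$ varies by a factor of at most $e^2$ on each period. Hence
$$\frac{|a|}{6\sqrt\alpha}\le\|e^{-\alpha t}q_a\|\le\|e^{-\alpha t}g_a\|\le\frac{2|a|}{\sqrt\alpha}. \tag{3}$$

For $\psi(t)=\int\hat\psi(\xi)e^{i\xi t}d\xi$, write $\|\psi\|_{\mathcal A}=\int|\hat\psi|$. This norm is invariant under dilation. By the Cauchy–Schwarz inequality, it is at most $\|\psi\|_{H^1(\mathbb R)}$.

Let $\varrho$ be the density of a sum of $D$ independent uniform variables on $[-\delta,\delta]$. It is even and supported in $[-L,L]$. The next lemma extends the upper bound in (2) to signals with time cutoffs, which do not belong to $\mathcal E_{n-1}$.

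**Lemma 4.** Let $a$ have at most $2k$ nonzero entries, let $\eta\le\alpha\le1/L$, and let $\psi\in H^1(\mathbb R)$ be real. Then
$$N\big((\psi*\varrho)\,e^{-\alpha t}q_a\big)\le2\kappa^2\alpha^{-1/2}|a|\,\|\psi\|_{\mathcal A}.$$

*Proof.* Take $\ell\in\mathbb R^D$ of dual norm at most one, and set
$$\Pi(\xi)=\sum_j\ell_j\,e^{(-\alpha+i\xi)h_j}g_a(h_j).$$
Let $|\xi|\le\beta/4$ and $\zeta\in\mathbb C$ with $|\zeta|=1$. The signal $\operatorname{Re}(\zeta e^{(-\alpha+i\xi)t}g_a)$ has at most $4k\le n-1$ exponents, of the form $-\alpha\pm i(\xi+2\pi\nu/L)$. They lie in $\Lambda$, because $\eta\le\alpha\le\beta/4$ and $2\pi\nu/L\le\beta/4$. Applying (2) and (3) and maximizing over $\zeta$ gives $|\Pi(\xi)|\le2\kappa^2\alpha^{-1/2}|a|$.

Turán's lemma now yields, for all real $\xi$,
$$|\Pi(\xi)|\le2\kappa^2\alpha^{-1/2}|a|\,\max\{1,\delta|\xi|\}^D .$$
On the other hand,
$$\sum_j\ell_j(\psi*\varrho)(h_j)e^{-\alpha h_j}q_a(h_j)=\operatorname{Re}\int\hat\psi(\xi)\Big(\frac{\sin\delta\xi}{\delta\xi}\Big)^{D}\Pi(\xi)\,d\xi .$$
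Since $|\sin(\delta\xi)/(\delta\xi)|\le1/\max\{1,\delta|\xi|\}$, the growth cancels. Maximizing over $\ell$ proves the claim. ∎

**Lemma 5.** There is $c_1\ge4$ such that the following holds with $\Gamma=c_1\kappa^4$. If $D\delta\le L\le1/(2\Gamma\eta)$ and $G>4k$, then the interval $(L,\Gamma^2L)$ contains at least
$$\frac{k\log(G/4k)}{2\log(73\kappa^2)}$$
delays.

*Proof.* Put $\tau=\Gamma L$ and $y_a=e^{-t/\tau}q_a$. We first remove the early and late samples of $y_a$ at a small cost in $N$.

Let $\phi_1$ equal $1$ on $[-1,2]$ and $0$ outside $[-2,3]$. Let $\phi_2$ equal $0$ on $(-\infty,\Gamma-2]$ and $1$ on $[\Gamma-1,\infty)$. Interpolate both linearly on the remaining intervals. Define
$$\psi_1(t)=e^{t/L-t/\tau}\phi_1(t/L),\qquad \psi_2(t)=e^{-t/(2\tau)}\phi_2(t/\tau).$$
Rescaling time by $L$ and $\tau$, respectively, shows that $\|\psi_1\|_{\mathcal A}=O(1)$ and $\|\psi_2\|_{\mathcal A}=O(e^{-\Gamma/2})$.

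Convolution with $\varrho$ multiplies a real exponential by a constant. This constant is at least one, by Jensen's inequality and the symmetry of $\varrho$. Hence there are $\mu_1,\mu_2\ge1$, independent of $a$, such that
$$r_1=\mu_1^{-1}(\psi_1*\varrho)e^{-t/L}q_a,\qquad r_2=\mu_2^{-1}(\psi_2*\varrho)e^{-t/(2\tau)}q_a$$
have the following properties:

- $r_1=y_a$ on $[0,L]$, and $r_1=0$ on $[4L,\infty)$;
- $r_2=y_a$ on $[\Gamma\tau,\infty)$, and $r_2=0$ on $[0,(\Gamma-3)\tau]$.

Let $z(a)$ be the sample vector of $y_a-r_1-r_2$. It is linear in $a$. Since $\Gamma\ge4$, it vanishes at every delay outside $(L,\Gamma^2L)$.

Suppose that $a$ has at most $2k$ nonzero entries. The rates $1/L$, $1/\tau$ and $1/(2\tau)$ lie in $[\eta,1/L]$. Lemma 4 gives
$$N(r_1+r_2)=O\big(\kappa^2|a|(\sqrt L+e^{-\Gamma/2}\sqrt\tau)\big)=O\big(\kappa^2|a|\sqrt{\tau/\Gamma}\big).$$
Choose $c_1$ so that this is at most $|a|\sqrt\tau/12$. As $y_a\in\mathcal E_{n-1}$, (2) and (3) give
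$$\tfrac1{12}|a|\sqrt\tau\le\|z(a)\|_*\le3\kappa^2|a|\sqrt\tau . \tag{4}$$

Apply (4) to the indicator vectors of the sets in the packing and to their differences. The images under $z$ have norm at most $3\kappa^2\sqrt{k\tau}$ and mutual distances greater than $\sqrt{k\tau}/12$. They lie in a subspace of dimension $d$, the number of delays in $(L,\Gamma^2L)$. Comparing volumes in this subspace gives
$$(G/4k)^{k/2}\le(1+72\kappa^2)^d,$$
which proves the lemma. ∎

*Proof of Theorem 1.* Put $\sigma=\sqrt{\rho/n}$. Since $\kappa\ge2$, we can choose $c_2\ge1$ with $\kappa^{c_2}\ge\max\{\Gamma^2,(16\pi)^2\}$. If $\sigma\le\kappa^{c_2}$, the claimed bound is $O(n)$ and follows from $D\ge n$.

Assume $\sigma>\kappa^{c_2}$, and put $L_0=n\sigma/\beta$. If $D\delta>L_0$, then $D>n\sigma/(4c_T)$. The claim follows because $(1+\log\sigma)^2=O(\sigma)$.

Otherwise, consider the scales
$$L_i=L_0\Gamma^{2i},\qquad0\le i<I:=\Big\lfloor\frac{\log\sigma}{2\log\Gamma}\Big\rfloor .$$
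Each satisfies
$$D\delta\le L_i\le L_0\sigma/\Gamma^2=1/(\Gamma^2\eta)\le1/(2\Gamma\eta),$$
and the corresponding $G$ satisfies $G/(4k)\ge\sigma/(16\pi)\ge\sqrt\sigma$. The intervals $(L_i,\Gamma^2L_i)$ are disjoint, and $I\ge\log\sigma/(4\log\Gamma)$. By Lemma 5,
$$D\ge\frac{\log\sigma}{4\log\Gamma}\cdot\frac{n\log\sigma}{32\log(73\kappa^2)}=\Omega\Big(n\,\frac{\log^2\sigma}{\log^2\kappa}\Big).$$
Since $\log\sigma>\log\kappa$, this completes the proof. ∎

### B. Upper bounds

The designs below use weighted Euclidean norms. The first recovers both factors $1/\log\kappa$ of Theorem 1: a larger $\kappa$ permits fewer time scales and fewer samples on each.

**Theorem 2.** There is $c_3$ such that the following holds for $\kappa\ge(c_3n^4)^{3n}$. There are
$$D\le9n^2\Big(2+\frac{3n\log\rho}{\log\kappa}\Big)^2$$
delays and weights $w_j>0$ with
$$\|y\|^2\le\sum_jw_jy(h_j)^2\le\kappa^2\|y\|^2\qquad(y\in\mathcal E_n).$$

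*Proof.* Put $\Gamma=\kappa^{1/(3n)}\ge c_3n^4$, $\gamma=1/\Gamma$ and $\ell=2+\log\rho/\log\Gamma$. Take $c_3\ge\max\{2^8,4c_0\}$.

We first choose the time scales. Let $t_-=1/(16n^{3/2}\beta)$ and $t_+=4n^{3/2}/\eta$. Lemma 1 and the inequality $\sup y^2\le2\|y\|\|y'\|$ show that each of $[0,t_-]$ and $[t_+,\infty)$ carries at most a quarter of $\|y\|^2$. Let $I$ be the least integer with $\Gamma^I\ge t_+/t_-=64n^3\rho$, so that $I\le\ell$. Set $L_i=t_-\Gamma^i/(4n)$ for $0\le i<I$. Then $L_i\le\sqrt n/\eta$, and the intervals $[4nL_i,4n\Gamma L_i]$ cover $[t_-,t_+]$.

We next choose the steps. Fix $L=L_i$ and let $b$ be uniform on $[L,2L]$. For real $\omega$,
$$\Pr\big(|\omega b-2\pi l|\le3\gamma\text{ for some integer }l\ne0\big)\le6\gamma . \tag{5}$$
Indeed, the event is empty if $|\omega|L<2$. Otherwise, at most $1+(|\omega|L+2)/(2\pi)\le|\omega|L$ integers $l$ are relevant, and each contributes at most $6\gamma/(|\omega|L)$.

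Round each entry of a tuple in $[-\beta,\beta]^n$ to the nearest multiple of $\gamma/(2L)$. This changes each $(\omega_j-\omega_{j'})b$ by at most $\gamma$. The number of rounded tuples is at most
$$(4\beta L\Gamma+3)^n\le(\rho\Gamma^2)^n=\Gamma^{n\ell}.$$
For a fixed rounded tuple, the probability that some difference has the property in (5) is at most $3n^2\gamma\le\Gamma^{-1/2}$.

Draw $J=\lfloor8n\ell\rfloor+1\le9n\ell$ independent steps. The probability that at least half of them fail for this tuple is at most $2^J\Gamma^{-J/4}\le\Gamma^{-J/8}<\Gamma^{-n\ell}$. By a union bound, there are $b_{i1},\dots,b_{iJ}\in[L_i,2L_i]$ such that, for every tuple in $[-\beta,\beta]^n$, at least half of them are $\gamma$-good.

Define
$$S(y)=\sum_{i<I}\frac{L_i}{J}\sum_{j=1}^J\sum_{k=1}^ny(kb_{ij})^2 .$$
This uses at most $nJI\le9n^2\ell^2$ delays. Applying Lemma 2 to the sequence $(kb_{ij})_i$ for each $(j,k)$ gives $S(y)\le4n^2\|y\|^2$.

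For $t\in[4nL_i,4n\Gamma L_i]$, we have $n+1\le t/b_{ij}\le4n\Gamma$. For each good step, Lemma 3 gives
$$y(t)^2\le\Gamma^{4n}\sum_{k=1}^ny(kb_{ij})^2 .$$
Average over the good steps, integrate in $t$, and sum over $i$. We obtain $\tfrac12\|y\|^2\le8n\Gamma^{4n+1}S(y)$. The ratio of the two bounds is $64n^3\Gamma^{4n+1}\le\Gamma^{6n}=\kappa^2$. Rescaling the weights finishes the proof. ∎

For small $\kappa$, we complement Theorem 2 with a quadrature rule. Its proof applies the restricted isometry theorem of [14] on dyadic time scales. The required Fourier bound comes from a classical nuclear norm estimate for Hankel matrices [15]. Related Fourier bounds for solutions of unknown recurrences appear in [16].

**Theorem 3.** For $0<\varepsilon\le1/2$, there are
$$D=O\big(\varepsilon^{-2}n\log^2(n/\varepsilon)\log^2(n\rho/\varepsilon)\big)$$
delays and weights $w_j>0$ such that
$$\Big|\sum_jw_jy(h_j)^2-\|y\|^2\Big|\le\varepsilon\|y\|^2\qquad(y\in\mathcal E_n).$$

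*Proof.* See Appendix C. ∎

**Remark 2.** Theorems 2 and 3 extend to any number of outputs, since each component of $W^{1/2}y$ belongs to $\mathcal E_n$. In particular, under Assumption 1, Theorem 3 gives
$$\Big|\sum_jw_j\,y(h_j)^\top Wy(h_j)-\tilde f(K;x)\Big|\le\varepsilon\tilde f(K;x).$$
The exact quadratic form in [1] is learned from $n(n+1)/2$ extra trajectories for each gain. This approximate form needs none, but it uses a window of length $O(n^{3/2}\eta^{-1}\varepsilon^{-1/2})$.

**Corollary 1.** Let $n\ge5$, $\rho\ge1$ and $\kappa\ge2$.

1. For fixed $n$, we have $D^*(n,\rho,\kappa)=\Theta\big((1+\log\rho/\log\kappa)^2\big)$. The constant in the upper bound is $O(n^4)$.
2. If $\rho\ge n^2$, then $D^*(n,\rho,2)$ is $\Omega(n\log^2\rho)$ and $O(n\log^2n\log^2\rho)$.
3. Let $\kappa_D$ be the infimum of the worst-case condition number over designs with at most $D$ delays. There are $a_n,b_n>0$ and $D_0(n)$ such that, for $D\ge D_0(n)$,
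$$\rho^{a_n/\sqrt D}\le\max\{2,\kappa_D\}\le\max\{2,\rho^{b_n/\sqrt D}\}.$$

*Proof.* Put $X=1+\log\rho/\log\kappa$. The lower bound in 1 follows from Theorem 1 and
$$X\le(1+\log_2n)\big(1+\log_+(\rho/n)/\log\kappa\big).$$
For $\kappa\ge(c_3n^4)^{3n}$, Theorem 2 gives $D^*=O(n^4X^2)$. For smaller $\kappa$, we have $\log\kappa=O(n\log n)$, and hence $\log(2n\rho)=O(Xn\log n)$. Theorem 3 with $\varepsilon=1/2$ then gives $D^*=O(X^2n^3\log^4n)=O(n^4X^2)$.

Statement 2 follows from Theorems 1 and 3. Statement 3 follows by solving the two bounds in 1 for $\kappa$. ∎

### C. Exact reconstruction

We finally return to the noise-free question behind (1). The first part below is a dimension count in the tradition of Aeyels [17] and Sontag [18]. The second shows that the count is exact.

**Theorem 4.** Let $n\ge2$, $T>0$, $h_1=0$ and $h_D=T$.

1. If $D=2n-1$, then almost every choice of the interior delays makes $F$ injective for all observable pairs $(A_K,C)$ of order $n$ simultaneously. The poles and the number of outputs are unrestricted.
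2. If $D=2n-2$ and $h_2,\dots,h_D$ are linearly independent over $\mathbb Q$, then $F$ fails to be injective for some observable single-output pair of order $n$ with $A_K$ Hurwitz.

*Proof.* For 1, let $\mathcal B\subset\mathbb R^{2n-1}$ be the set of tuples on which some nonzero $y\in V_\chi$ with $\deg\chi=n$ vanishes. If $F$ has a kernel, one component of the output shows that $(h_j)_j\in\mathcal B$.

After multiplying $y$ by a real exponential and a constant, we may assume that the roots of $\chi$ sum to zero and that $(y(0),\dots,y^{(n-1)}(0))$ is a unit vector. These solutions form a smooth family $y_\theta$, indexed by $\theta\in\mathbb R^{n-1}\times S^{n-1}$.

At any zero $t$ of $y_\theta$, there is $r\le n-2$ with $y_\theta^{(r)}(t)=0\ne y_\theta^{(r+1)}(t)$. By the implicit function theorem, the set $\{(\theta,t):y_\theta(t)=0\}$ is covered by countably many graphs of smooth functions $t=\varphi(\theta)$. Thus $\mathcal B$ is covered by countably many smooth images of manifolds of dimension $2n-2$, and it has measure zero. Since $\mathcal B$ is invariant under affine changes of time, Fubini's theorem gives the claim with $h_1=0$ and $h_D=T$.

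For 2, let $E(t)=\sum_{l=1}^{n-2}b_le^{a_lt}$, with $E=0$ if $n=2$. Consider the map of $2n-2$ real variables
$$\Psi(\phi,\nu,b,a)=\big(\phi+\nu h_j-\arcsin E(h_j)\big)_{j=1}^D$$
near $\phi=\nu=0$, $a_l=l$, $b_l=\epsilon$. Divide the columns $\partial\Psi/\partial a_l$ of its Jacobian by $\epsilon$. As $\epsilon\to0$, the columns tend, up to sign, to the sample vectors of
$$1,\quad t,\quad e^{lt},\quad te^{lt}\qquad(1\le l\le n-2).$$
A nonzero combination of these $2n-2$ functions has at most $2n-3$ real zeros [5]. Hence the Jacobian is nonsingular for small $\epsilon>0$. The image of a neighborhood on which $|\nu|<1$ therefore contains an open set.

By Kronecker's theorem, the vectors $(\phi'+\omega h_j)_j$ with $\phi'\in\mathbb R$ and $\omega>1$ are dense modulo $2\pi$. We can thus choose the parameters so that $\Psi_j\equiv-\phi'-\omega h_j\pmod{2\pi}$ for all $j$. The function
$$y(t)=e^{-\mu t}\big(\sin((\nu+\omega)t+\phi+\phi')-E(t)\big)$$
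then vanishes at every delay. It is nonzero because $\nu+\omega>0$. For large $\mu$, it solves an equation of order $n$ with Hurwitz characteristic polynomial. The companion realization gives the required pair. ∎

## V. Conclusion

We examined how far the delay count (1) used in [1] can be improved. With exact samples and generic delays, it can be replaced by $2n-1$, and this is optimal. With sample errors, some dependence on the pole region is unavoidable. For single-output loops of fixed order $n\ge5$, the optimal count is $\Theta((1+\log\rho/\log\kappa)^2)$.

These results concern the output samples taken along a trajectory. They do not change the number of rollouts used for gradient estimation in [1].

Three questions remain. For large $\kappa$, our bounds leave a polynomial gap in $n$, and for $\kappa=2$ and $\rho\ge n^2$ they leave a factor $\log^2n$. Our upper bounds are probabilistic and do not give explicit delays. Finally, Theorem 4 does not exclude special, rationally dependent sets of fewer than $2n-1$ delays.

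## Appendix

### A. Proof of Lemma 1

Let $y\in V_\chi$, let $\lambda_1,\dots,\lambda_n$ be the roots of $\chi$, and put $a_j=-\operatorname{Re}\lambda_j\in[\eta,\beta]$. Define
$$B_k(s)=\prod_{j\le k}\frac{s+\bar\lambda_j}{s-\lambda_j},\qquad\Phi_k(s)=\frac{\sqrt{2a_k}}{s-\lambda_k}B_{k-1}(s).$$
The inverse Laplace transforms $\varphi_k$ of the $\Phi_k$ form the Takenaka–Malmquist orthonormal basis of the complexification of $V_\chi$.

We have $\varphi_k(0)=\sqrt{2a_k}$ and $B_j-B_{j-1}=-\sqrt{2a_j}\,\Phi_j$. Therefore
$$\varphi_k'=\lambda_k\varphi_k-2\sum_{j<k}\sqrt{a_ka_j}\,\varphi_j,$$
and $\|\varphi_k'\|\le2n\beta$.

On the imaginary axis,
$$\Big|\frac{\Phi_k'}{\Phi_k}\Big|\le\frac1{a_k}+\sum_{j<k}\frac2{a_j}\le\frac{2n}\eta .$$
Plancherel's theorem gives $\|t\varphi_k\|\le2n/\eta$. Expanding $y$ in this basis and using the Cauchy–Schwarz inequality proves both claims. ∎

### B. Proof of Lemma 3

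By shifting time by $b$, it suffices to prove the bound for $t\ge nb$ with $Y=\max_{0\le k<n}|y(kb)|$ on the right side.

Write $y(t)=Ce^{Mt}x$, where $M$ has eigenvalues $\lambda_j$ with imaginary parts $\omega_j$. Put $Z=e^{Mb}$, $z_j=e^{\lambda_jb}$ and $d(z)=\prod_j(z-z_j)$. Then $0<|z_j|\le1$, and for large $|z|$,
$$C(zI-Z)^{-1}x=\sum_{k\ge0}y(kb)z^{-k-1}=\frac{P(z)}{d(z)} .$$
Here $P$ is the polynomial part of $d(z)\sum_{k<n}y(kb)z^{-k-1}$. The moduli of its coefficients sum to at most $n2^nY$. Set $r_0=1+b/t$. Since $r_0^n\le r_0^{t/b}\le e$, we have $|P(z)|\le en2^nY$ for $|z|\le r_0$.

Let $\Theta=\bigcup_j[\omega_jb-\gamma,\omega_jb+\gamma]$. Because $b$ is $\gamma$-good, no two points of $\Theta$ differ by a nonzero multiple of $2\pi$. Thus
$$\mathcal U=\{re^{i\theta}:0<r\le r_0,\ \theta\in\Theta\}$$
is a union of at most $n$ disjoint sectors, with every $z_j$ in its interior.

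The function $f(re^{i\theta})=r^{t/b}e^{i\theta t/b}$ is holomorphic inside $\mathcal U$ and tends to zero at the origin. It satisfies $f(e^{\lambda b})=e^{\lambda t}$ for $\lambda$ near each $\lambda_j$. Hence $f(Z)=e^{Mt}$, and
$$y(t)=\frac1{2\pi i}\oint_{\partial\mathcal U}f(z)\frac{P(z)}{d(z)}\,dz .$$

On the outer arcs, $|z-z_j|\ge b/t$, so $|f/d|\le e(t/b)^n$. Each radial edge has angular distance at least $\gamma$ from every $z_j$. There we have $|z-z_j|\ge|z|\sin\gamma\ge|z|\gamma/2$, and
$$|f/d|\le|z|^{t/b-n}(2/\gamma)^n\le e(2/\gamma)^n .$$
The contour has length at most $4\pi+4n$. Absorbing the factors polynomial in $n$ into $c_0^n$ completes the proof. ∎

### C. Proof of Theorem 3

We use the following case of [14, Theorem 1.1].

*There are absolute constants $\delta_0,c_4,c_5>0$ with this property. Let $X_1,\dots,X_m$ be independent copies of a random vector $X\in\mathbb C^G$ whose entries have modulus at most one. Let $0<\delta<\delta_0$ and $m\ge c_4\delta^{-2}n\log(eG)\log^2(n/\delta)$. With probability greater than $1-2e^{-\delta^2m/n}$,*
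$$\Big|\frac1m\sum_{i=1}^m|\langle a,X_i\rangle|^2-\mathbb E|\langle a,X\rangle|^2\Big|\le2c_5\delta \tag{6}$$
*holds for all $a$ with $\|a\|_1\le\sqrt n$ and $\mathbb E|\langle a,X\rangle|^2\le1$.*

Put $\Delta=\varepsilon/(16n^{3/2}\beta)$ and $y_k=y((k-1)\Delta)$ for $k\ge1$. By Lemma 1,
$$\sum_{k\ge1}\Big|\Delta y_k^2-\int_{(k-1)\Delta}^{k\Delta}y^2\Big|\le2\Delta\|y\|\|y'\|\le\frac\varepsilon4\|y\|^2 .$$
Let $M$ be the least power of two with $(M-1)\Delta\ge4n^{3/2}/(\eta\sqrt\varepsilon)$. Then $M=O(n^3\rho\varepsilon^{-3/2})$. Lemma 1 bounds the energy after time $(M-1)\Delta$ by $\varepsilon\|y\|^2/4$. Hence
$$\Big|\Delta\sum_{k<M}y_k^2-\|y\|^2\Big|\le\frac\varepsilon2\|y\|^2,\qquad\Delta\sum_{k\ge1}y_k^2\le2\|y\|^2. \tag{7}$$

For $L=1,2,4,\dots,M/2$, consider the Hankel matrix $H=(y_{r+s})$ with $1\le r\le L$ and $0\le s<2L$. Its rank is at most $n$. Let $\nu_k$ be the number of entries with $r+s=k$. Then $\nu_k\le\min\{k,L\}$, with $\nu_k=L$ for $L\le k<2L$ and $\nu_k=0$ for $k\ge3L$. Put
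$$E_L=\|H\|_{\mathrm F}^2/L=\sum_k\nu_ky_k^2/L.$$
For each $k$, the sum of $\min\{k/L,1\}$ over powers of two $L>k/3$ is at most $4$. Therefore
$$\sum_LE_L\le4\sum_ky_k^2 . \tag{8}$$

A singular value decomposition $H=\sum_l\sigma_lu_lv_l^\top$ gives $\nu_ky_k=\sum_l\sigma_l(u_l*v_l)_k$. These convolutions do not wrap around in $\mathbb Z/3L\mathbb Z$. By Parseval's identity and the Cauchy–Schwarz inequality, each $u_l*v_l$ is a combination of characters with coefficients of $\ell_1$ norm at most one. Thus, for $L\le k<2L$,
$$y_k=\sum_{\xi=0}^{3L-1}a_\xi e^{2\pi i\xi k/(3L)},\qquad\|a\|_1\le\frac1L\sum_l\sigma_l\le\sqrt{nE_L/L}.$$
The mean of $y_k^2$ on this block is at most $E_L/L$.

Let $X$ be the vector of characters at a uniform index of the block. Apply (6) to $a\sqrt{L/E_L}$; the case $E_L=0$ is trivial. For a suitable $m=O(\delta^{-2}n\log M\log^2(n/\delta))$, the success probability is positive. Hence there are indices $k_1,\dots,k_m$, independent of $y$, with
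$$\Big|\frac Lm\sum_{i=1}^my_{k_i}^2-\sum_{L\le k<2L}y_k^2\Big|\le2c_5\delta E_L\qquad(y\in\mathcal E_n).$$

Use the delays $(k_i-1)\Delta$ with weights $\Delta L/m$ in all $\log_2M$ blocks, merging repeated delays. By (7) and (8), the total error is at most $(\varepsilon/2+16c_5\delta)\|y\|^2$. Taking $\delta$ to be a sufficiently small absolute multiple of $\varepsilon$ proves the theorem. ∎
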